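# Receiver-Optimal Sequential Trials for Binary-State Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential trial, some experiments are designed by a sender who wants to persuade, and the others are determined in advance. We ask how the receiver should lay out such a trial when his evidence is limited and he cannot commit to his final action. The state is binary, and we optimize over all finite trial trees.

We first let the receiver coarsen his evidence. For approval decisions with a threshold $\tau\ge 1/2$ and a prior of at most $\tau$, we find his optimal loss in closed form.

We then require all outcomes to be public and allow $N$ tests from a finite library of noisy binary tests. For every finite game that meets a non-degeneracy condition, we determine the exact exponential rate of the optimal loss. The rate depends on the payoffs only through the sign of one Laplace transform. It strictly exceeds Chernoff's rate unless the transform is everywhere positive, and zero loss is attainable exactly when the transform is everywhere negative. For approval with $\tau\ge1/2$ and a non-lattice library, the rate is the largest Rényi divergence of order $\tau$ in the library. In both settings it suffices to let the sender move once, at the start.

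## 1 Introduction

A sender who controls all the evidence can leave a receiver with very little. In the approval problem of Kamenica and Gentzkow [12], the receiver does no better than he would with no information. Su, Subramanian and Schoenebeck [18] observed that regulators and investors impose experiments of their own. They modeled this by a tree in which *designed* experiments, chosen by the sender, are interleaved with *determined* ones. They studied the sender's best response to a given tree, and showed that determined experiments can lower her payoff.

The party that imposes the experiments faces a different question: which tree is best, and how accurate can his decision be made? The answer turns out to depend on what his tests deter as well as on what they reveal.

**Example 1 (An agency with three checks).** A product is good with probability $1/2$. An agency wants to approve it exactly when it is good, and the producer always wants approval. The agency has three independent checks, each correct with probability $0.8$.

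On its own, the agency errs with probability $0.104$. If the producer designs an experiment first and all three checks are then published, the error is still $0.104$. Suppose instead that the agency commits to seeing only a suitable noisy summary of the checks. Its error can then be brought down to about $0.0118$, and no tree based on these checks does better (Theorem 1).

The question originates with [18], whose authors refer to an extended version for games in which the receiver first picks determined experiments. We have not seen that part of their work and do not rely on it.

It is known that a receiver facing a persuader may prefer worse information [3,13]. He can also gain by restricting or garbling the sender's information [11,19], or by committing to his decisions [2]. Test design has been studied against falsification [16], voluntary disclosure [14] and self-selection [9]. Recent work on adaptive trials [1,6] considers agents who choose how much costly data to collect. Our sender, in contrast, chooses arbitrary experiments at no cost.

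Our test in Section 3 makes the sender nearly indifferent over a range of deviations. This device is familiar from Roesler and Szentes [17], Condorelli and Szentes [7] and, closest to our setting, Perez-Richet and Skreta [16]. Our statistical benchmark is Chernoff's exponent [5], which an adaptive choice of tests does not improve [10]. Rényi divergences have other operational meanings in testing and in the comparison of experiments [8,15]. We know of no earlier determination of the optimal loss, or of its exponent, over trial trees.

**Contributions.** All results are for two states.

1. We solve the receiver's problem exactly for approval decisions with threshold $\tau\ge1/2$ and prior $p\le\tau$, when evidence may be coarsened (Theorem 1).
2. For public trials built from a finite library of noisy binary tests, we find the optimal error exponent of every non-degenerate finite game (Theorem 2). The game may have any number of actions, and the sender's payoff may depend on the state.
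3. Within that class, we characterize when the sender improves on Chernoff's exponent and when finitely many noisy tests give zero loss (Corollary 1). For approval decisions the exponent is explicit, and it depends on whether the log-likelihood ratios lie on a lattice (Corollary 2).

## 2 Problem Formulation

### 2.1 Model of trials chosen by the receiver

The state is $\theta_1$ with probability $p\in(0,1)$ and $\theta_2$ otherwise. The receiver has finitely many actions, and the utilities of receiver and sender are $u_r$ and $u_s$. In state $\theta_i$ the receiver has a unique best action $\phi_i$, and $\phi_1\ne\phi_2$.

A *trial* is a finite binary tree. Each internal node carries a binary experiment, given by its probabilities of passing in the two states. The game runs as follows.

1. The receiver chooses the tree, marks some nodes as designed, and fixes the experiments at the other nodes.
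2. The sender publicly chooses the experiments at all designed nodes.
3. The trial is run. The receiver sees the leaf and takes an action that is optimal for his posterior, breaking ties in the sender's favor.

Steps 2 and 3 are the model of [18]. Sections 3 and 4 put two different limits on step 1.

Describe a leaf by the vector $x\in\mathbb R_+^2$ of its joint probabilities with the two states, and let $\phi(x)$ be the action taken there. Relative to full information, the receiver's *loss* and the sender's *rent* at this leaf are

$$\ell(x)=\sum_i x_i\big(u_r(\phi_i,\theta_i)-u_r(\phi(x),\theta_i)\big),\qquad \rho(x)=\sum_i x_i\big(u_s(\phi(x),\theta_i)-u_s(\phi_i,\theta_i)\big).$$

The loss and rent of a strategy are the sums over leaves. A *best response* maximizes the rent. One exists because $\rho$ is upper semicontinuous.

Both functions are positively homogeneous, and $\ell$ is concave. Every action is wrong in some state, and $\phi(x)=\phi_i$ near the $i$-th axis. Hence

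$$c\min(x_1,x_2)\le\ell(x)\le C\min(x_1,x_2),\qquad|\rho(x)|\le C\min(x_1,x_2).\tag{1}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the fixed data of the problem and on auxiliary parameters already chosen.

**Definition 1.** The *approval game* with threshold $\tau\in(0,1)$ has two actions, approve ($\phi_1$) and reject ($\phi_2$). Write $\bar\tau=1-\tau$. The receiver gets $\bar\tau$ for approving in $\theta_1$, $\tau$ for rejecting in $\theta_2$, and $0$ otherwise. The sender gets $1$ from approval and $0$ from rejection.

The game of [18] is the case $\tau=1/2$, up to scaling. There the probability of error is twice the loss.

An *experiment* $Q=(Q_1,Q_2)$ is a pair of distributions on a finite set. Write $\circ$ for the coordinatewise product, and put

$$R_Q(x)=\sum_\omega\rho(x\circ Q(\omega)),\qquad B_Q(x)=\sum_\omega\min_i x_iQ_i(\omega),\qquad Z_s(Q)=\sum_\omega Q_1(\omega)^{1-s}Q_2(\omega)^s .$$

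The Rényi divergence of order $s\in(0,1)$ is $D_s(Q_2\|Q_1)=-\frac1{1-s}\log Z_s(Q)$. A minimum is at most a geometric mean, so

$$B_Q(1,u)\le u^sZ_s(Q)\qquad(0\le s\le1).\tag{2}$$

Any experiment can be written as a tree of determined binary experiments. Let $[Q]$ be the *two-phase trial* with a designed root followed by $Q$ on both branches.

### 2.2 Reduction to a single experiment

The *shadow* of a trial is the experiment obtained by replacing every designed node with a fair coin and observing the leaf. The next lemma bounds the loss in terms of the shadow, wherever the designed nodes are placed.

**Lemma 1.** *Let $\kappa>0$ satisfy $\rho\le\kappa\ell$. In a trial with shadow $Q$, every best response satisfies*

$$\kappa\cdot\mathrm{loss}\ \ge\ R_Q(x)+R_Q(x')\qquad\text{for all }x,x'\ge0\text{ with }x+x'=(p,1-p).$$

*Proof.* Cut each path at its first designed node, or at its leaf if it has none. The vector $d$ of conditional probabilities of reaching a cut node does not depend on the sender. We prove the inequality separately for the leaves at or below each cut node.

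If the cut node is a leaf, concavity and homogeneity give
$$\kappa\ell((x+x')\circ d)\ge\kappa\ell(x\circ d)+\kappa\ell(x'\circ d)\ge\rho(x\circ d)+\rho(x'\circ d).$$

If the cut node is designed, a best response maximizes the rent below it. The sender could send $x\circ d$ left and $x'\circ d$ right, or the reverse, and use fair coins afterwards. By homogeneity, the average of these two rents is the contribution of this subtree to $R_Q(x)+R_Q(x')$. Her actual rent in the subtree is at least this average, and at most $\kappa$ times the loss there. ∎

A small rent does not by itself imply a small loss, because gains and losses to the sender can cancel. A margin rules this out.

**Lemma 2.** *Let $\eta>0$ and $\varepsilon\ge0$. Suppose that $R_Q(x)+\eta B_Q(x)\le\varepsilon(x_1+x_2)$ for all $x\ge0$. Then every best response in $[Q]$ has loss at most $C\varepsilon/\eta$.*

*Proof.* Add the inequalities for the two branches. The total rent is nonnegative, since the sender could reveal the state. So the two values of $B_Q$ sum to at most $\varepsilon/\eta$, and (1) applies. ∎

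## 3 Optimal Trials When Evidence Can Be Coarsened

### 3.1 The evidence constraint and the optimal loss

Let $E$ be an experiment with positive probabilities and $E_1\neq E_2$. It represents all the evidence that the receiver can obtain. Call a trial *$E$-feasible* if its shadow is a garbling of $E$. This covers every protocol in which a monitor holds one draw of $E$ and releases randomized summaries of it, in any number of rounds and in response to any earlier outcomes.

In this section we write $B_Q(u)=B_Q(1,u)$. For $\varepsilon>0$, define the concave, differentiable function

$$\psi_\varepsilon(u)=\begin{cases}u,&u\le\varepsilon,\\ (\varepsilon^{\bar\tau}u^\tau-\bar\tau\varepsilon)/\tau,&u\ge\varepsilon.\end{cases}$$

It is nondecreasing in $\varepsilon$, and strictly increasing while $\varepsilon<u$. Let $\varepsilon^*$ be the least $\varepsilon$ for which $B_E\le\psi_\varepsilon$ everywhere. It is positive, because $B_E(u)=u$ near $0$. Since $\psi_\varepsilon(u)\ge\varepsilon^{\bar\tau}u^\tau$ for $u\ge\varepsilon$, inequality (2) gives

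$$\varepsilon^*\le e^{-D_\tau(E_2\|E_1)}<1 .$$

The function $B_E$ is piecewise linear and eventually constant. So it suffices to check $B_E\le\psi_\varepsilon$ at its breakpoints, which are the likelihood ratios of $E$.

**Theorem 1.** *Consider the approval game with $\tau\ge1/2$ and $p\le\tau$.*

1. *In every $E$-feasible trial, every best response has loss at least $\bar\tau p\,\varepsilon^*$.*
2. *For each $\delta>0$ there is a garbling $Q$ of $E$, independent of $p$, such that every best response in $[Q]$ has loss at most $\bar\tau p(\varepsilon^*+\delta)$.*

*In particular, for $\tau=1/2$ the infimum of the error probability over all $E$-feasible trials is*

$$p\cdot\max_{u>0}\Big(\sqrt u-\sqrt{u-B_E(u)}\Big)^2 .\tag{3}$$

To prove this, write a vector with $x_1>0$ as $x=a\,(1/\bar\tau,\,u/\tau)$. The prior corresponds to $a=\bar\tau p$ and $u=t:=\tau(1-p)/(\bar\tau p)\ge1$. If $Q$ is run at $x$, the receiver approves when $Q_1(\omega)\ge uQ_2(\omega)$. Per unit of $a$, his losses from false approvals and false rejections are

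$$\mathrm{FA}(u)=uB_Q'(u),\qquad \mathrm{FR}(u)=B_Q(u)-uB_Q'(u),$$

where $B_Q'$ is the left derivative. Also $\tau R_Q(x)=a\,r(u)$, where

$$r(u)=\mathrm{FA}(u)-\frac\tau{\bar\tau}\mathrm{FR}(u)=\frac{u^{1+\tau}}{\bar\tau}\big(u^{-\tau}B_Q(u)\big)'.\tag{4}$$

With $\psi_\varepsilon$ in place of $B_Q$, this expression equals $\varepsilon$ for all $u\ge\varepsilon$.

### 3.2 A bound for all trials

*Proof of Theorem 1(1).* Let $Q$ be the shadow, and let $V$ be the loss divided by $\bar\tau p$. We use Lemma 1 with $\kappa=1/\tau$. Taking $x'$ on the second axis gives $r(u)\le V$ for $u\le t$. General splits give

$$\frac{r(u')-V}{u'-t}\le\frac{V-r(u)}{t-u}\qquad(u<t<u').$$

Let $\sigma$ be the larger of $0$ and the supremum of the left side. Then

$$r(u)\le V+\sigma(u-t)\qquad\text{for all }u>0.\tag{5}$$

Fix $0<\varepsilon<\varepsilon^*$. Garbling increases $B$, so there is a $v$ with $B_Q(v)\ge B_E(v)>\psi_\varepsilon(v)$. As $B_Q(v)\le\min(1,v)$, we have $v>\varepsilon$ and $\psi_\varepsilon(v)<1$. Using $\tau\ge1/2$, we get
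$$(\varepsilon v)^\tau\le\varepsilon^{\bar\tau}v^\tau\le\psi_\varepsilon(v)<1 .$$

Let $\nu$ be the distribution on $[\varepsilon,v]$ with density proportional to $u^{-1-\tau}$. Integrate (4) for both $B_Q$ and $\psi_\varepsilon$. Since $B_Q(\varepsilon)\le\psi_\varepsilon(\varepsilon)$ and $B_Q(v)>\psi_\varepsilon(v)$, we obtain $\int r\,d\nu>\varepsilon$.

The distribution with density proportional to $u^{-3/2}$ on the same interval has mean $\sqrt{\varepsilon v}$, and it dominates $\nu$ in the likelihood-ratio order. So the mean of $\nu$ is at most $\sqrt{\varepsilon v}<1\le t$. Integrating (5) now gives $V>\varepsilon$. Let $\varepsilon\uparrow\varepsilon^*$. ∎

### 3.3 The optimal test structure

*Proof of Theorem 1(2).* Fix $\varepsilon\in(\varepsilon^*,1)$. At each breakpoint of $B_E$ above $\varepsilon$ we have $\psi_\varepsilon>B_E$. Hence for some $\tau'<\tau$, the function $\psi$ defined like $\psi_\varepsilon$ with $\tau'$ in place of $\tau$ still dominates $B_E$.

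Choose points $\varepsilon=w_0<\dots<w_n$ with $\psi(w_n)=1$ and $w_{j+1}\le(1+\xi)w_j$, where $\xi>0$ is small. Let $B$ be the minimum of the constant $1$ and the tangents to $\psi$ at these points. Then $B\ge B_E$, and $B(u)=u$ on $[0,\varepsilon]$.

Define $Q$ to have one outcome for each breakpoint $u$ of $B$. Let $Q_2$ of this outcome be the drop in slope at $u$, and let $Q_1=uQ_2$. Then $Q$ is an experiment with $B_Q=B$. Blackwell's theorem for two states [4] says that $Q$ is a garbling of $E$ if and only if $B_Q\ge B_E$. So $[Q]$ is $E$-feasible.

Put $\gamma=\tau/\bar\tau$ and $\gamma'=\tau'/(1-\tau')<\gamma$. Suppose the tangent at $w_j$ is active just to the left of $u$. Then $u\le(1+\xi)w_j$, and
$$\mathrm{FA}(u)-\gamma'\,\mathrm{FR}(u)=\varepsilon+(u-w_j)\psi'(w_j)\le\varepsilon+\xi,$$
because $w_j\psi'(w_j)\le\psi(w_j)\le1$. Where the constant is active, $\mathrm{FA}=0$ and the same bound holds.

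Take a best response. Let $\mathrm{FA}$ and $\mathrm{FR}$ now denote the averages over its two branches, weighted by $a$. A branch that reveals the state contributes no errors. The sender could put all the mass of $\theta_1$ on one branch with $u=\varepsilon<t$, where $r=\varepsilon$. Therefore

$$\mathrm{FA}-\gamma\,\mathrm{FR}\ge\varepsilon,\qquad \mathrm{FA}-\gamma'\,\mathrm{FR}\le\varepsilon+\xi .$$

It follows that $\mathrm{FR}\le\xi/(\gamma-\gamma')$ and $\mathrm{FA}\le\varepsilon+\xi+\gamma'\,\mathrm{FR}$. Take $\varepsilon$ close to $\varepsilon^*$, and then take $\xi$ small.

Finally, for $\tau=1/2$ we have $\psi_\varepsilon(u)=u-(\sqrt u-\sqrt\varepsilon)^2$ when $u\ge\varepsilon$. This gives (3). ∎

The proof shows that a good product is almost never rejected. The test works as a deterrent: if the sender pooled more bad products with the good ones, she would lose enough good ones to cancel the gain.

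In Example 1, the likelihood ratios are $1/64,\,1/4,\,4,\,64$. The values of $B_E$ there are $1/64,\,0.13,\,0.52,\,1$. The maximum in (3) is at $u=1/4$, and the optimal error is $\frac12(0.5-\sqrt{0.12})^2\approx0.0118$. In the trial $[E]$, the sender instead splits between $u=1/4$ and $u=4$. Since $B_E$ is linear between these points, the receiver gains nothing from her experiment.

## 4 Optimal Multi-phase Trials with Public Outcomes

We now forbid coarsening, so that the receiver sees the outcome of every test that is run. We also return to general payoffs.

### 4.1 Model of trials with a library of tests

A *library* is a finite nonempty set of binary tests $e=(q_1,q_2)\in(0,1)^2$ with $q_1\ne q_2$. In an *$N$-trial*, every determined node is a library test or a trivial experiment (a public coin), and each path contains at most $N$ library tests. The number of designed nodes is not limited. A *sequential test* is such a trial with no designed nodes.

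Let $\ell_N$ be the infimum of the loss over all $N$-trials and best responses. Define

$$\Lambda_e(s)=-\log Z_s(e),\qquad\Lambda(s)=\max_e\Lambda_e(s).$$

For an experiment $Q$, let $z=\log(Q_1/Q_2)$ be its log-likelihood ratio, and let $\mathbb E_i$ denote expectation in state $\theta_i$. Thus $Z_s(Q)=\mathbb E_1e^{-sz}$. Put

$$k(t)=\rho(1,e^t),\qquad\beta(t)=\min(1,e^t).$$

Using square brackets for evaluation at $x=(1,e^y)$, we have

$$R_Q[y]=\mathbb E_1k(y-z),\qquad B_Q[y]=\mathbb E_1\beta(y-z).$$

The function $k$ has finitely many discontinuities, and $|k|\le C\beta$. It equals $\alpha_1$ for large $t$ and $\alpha_2e^t$ for very negative $t$, where

$$\alpha_1=u_s(\phi_2,\theta_1)-u_s(\phi_1,\theta_1),\qquad\alpha_2=u_s(\phi_1,\theta_2)-u_s(\phi_2,\theta_2).$$

Let $H$ be the closed subgroup of $\mathbb R$ generated by the log-likelihood ratios of all library outcomes. Either $H=\mathbb R$, which is the *non-lattice* case, or $H=h\mathbb Z$ for some $h>0$. Integrals over cosets of $H$ use Lebesgue measure in the first case and counting measure in the second.

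**Definition 2.** The *rent transform* is the continuous function

$$M(s)=\sup_{y\in\mathbb R}\int_{y+H}k(t)e^{-st}\,dt,\qquad0<s<1 .$$

The game is *non-degenerate* for the library if $\alpha_1\alpha_2\ne0$, and $M$ has finitely many zeros and changes sign at each.

In a non-degenerate game, $M$ has the sign of $\alpha_1$ near $0$ and the sign of $\alpha_2$ near $1$. When $H=\mathbb R$, the function $M$ is analytic, so the condition excludes only $\alpha_1\alpha_2=0$ and zeros of even order. Every approval game is non-degenerate, as shown in Corollary 2.

**Theorem 2.** *For every library, every game that is non-degenerate for it, and every prior $p\in(0,1)$, the limit $\mathcal E=\lim_N-\frac1N\log\ell_N$ exists. Its value is as follows.*

**(A)** *Suppose $M(1/2)<0$. Let $(s_-,s_+)$ be the component of $\{M<0\}$ that contains $1/2$. Let $\lambda$ be affine with $\lambda(s_-)=s_-$ and $\lambda(s_+)=1-s_+$. Then*
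$$\mathcal E=\inf_{s_-<s<s_+}\frac{\Lambda(s)}{\lambda(s)} .$$

**(B)** *Suppose $M(1/2)\ge0$. Let $(s_-,s_+)$ be the component of $\{M>0\}$ whose closure contains $1/2$. Let $\lambda$ be affine with $\lambda(s_-)=1-s_-$ and $\lambda(s_+)=s_+$. Then*
$$\mathcal E=\max_{s_-\le s\le s_+}\frac{\Lambda(s)}{\lambda(s)} .$$

*This rate is achieved, for every best response, by trials whose only designed node is the root. If $M<0$ on all of $(0,1)$, so that $\mathcal E=\infty$, such a trial has zero loss for all large $N$.*

The meaning of $M$ is this. Suppose the final log-likelihood ratio has density proportional to $e^{sz}$ in state $\theta_1$, over a long range. Then $M(s)$ gives the sign of the sender's best rent from an interim belief within that range. Where $M<0$, the receiver deters pooling by stopping his tests at random so as to create such a density. Where $M>0$, an average over the sender's deviations shows that he cannot.

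### 4.2 Slowly varying weights

Call a function $g$ *$\delta$-slow on $[a,b]$* if $g'$ is $\delta$-Lipschitz and takes values in $[a,b]$. Consider the maximum or minimum of two affine functions with slopes $a$ and $b$. Replacing its corner by a parabolic arc gives a $\delta$-slow function within $O(1/\delta)$ of it. We call this its *rounding*.

**Lemma 3.** *Let $|j(t)|\le Ce^{-\zeta|t|}\min(e^{at},e^{bt})$ for some $\zeta>0$, and let $g$ be $\delta$-slow on $[a,b]$. Uniformly in $y$ and in the coset of integration,*
$$\int|j(t)|\,\big|e^{g(y-t)-g(y)}-e^{-g'(y)t}\big|\,dt\le C\delta .$$
*The same holds with $g(y)-g(y+t)$ as the first exponent.*

*Proof.* Both exponentials are at most $\max(e^{-at},e^{-bt})$, and their exponents differ by at most $\delta t^2/2$. So the integrand is at most $C\delta t^2e^{-\zeta|t|}$. ∎

The next lemma accounts for the adaptive choice of tests.

**Lemma 4.** *Let $0\le a<b\le1$, and let $\gamma$ be an affine function.*

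1. *If $\Lambda\ge\gamma$ on $[a,b]$, there is a sequential test $T$ using $n$ library tests with $Z_s(T)\le e^{-n\gamma(s)+O(\sqrt n)}$ for both $s=a$ and $s=b$.*
2. *If $\Lambda\le\gamma$ on $[a,b]$, every sequential test using at most $n$ library tests satisfies $\mathbb E_1\min_{s\in\{a,b\}}e^{-sz+n\gamma(s)}\ge e^{-O(\sqrt n)}$.*

*Proof.* Write $\gamma(s)=\gamma_0+vs$, and let $\delta=n^{-1/2}$. Let $g$ be the rounding of $\max(ay,by)$ in part 1, and of $\min(ay,by)$ in part 2. Let $z_i$ be the log-likelihood ratio after $i$ library tests, and put
$$\Phi_i=\exp\big(g(vi-z_i)+\gamma_0i\big).$$

The increments of $z_i$ are bounded. So if the next test is $e$, and $s=g'(vi-z_i)$, then
$$\mathbb E_1[\Phi_{i+1}\mid\text{past}]=\Phi_i\exp\big(\gamma(s)-\Lambda_e(s)+O(\delta)\big).$$

In part 1, choose $e$ to maximize $\Lambda_e(s)$, so that the factor is at most $e^{O(\delta)}$. In part 2, the factor is at least $e^{-O(\delta)}$ for every $e$. This includes trivial steps, which have $\Lambda_e=0$ and with which we pad short paths. Other public coins leave $\Phi$ unchanged. Iterate $n$ times, and undo the rounding at the cost of a factor $e^{O(1/\delta)}$. ∎

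### 4.3 A bound for all multi-phase trials

**Lemma 5.** *Let $0<a\le b<1$, with $M>0$ on $[a,b]$. Suppose an $N$-trial has a best response with loss at most $\varepsilon\in(0,1]$. Then its shadow $Q$ satisfies*
$$\mathbb E_1\min\big(\varepsilon^{-(1-a)}e^{-az},\ \varepsilon^{-b}e^{-bz}\big)\le C,$$
*where $C$ does not depend on $N$, $\varepsilon$ or the trial. In particular, $Z_s(Q)\le C\varepsilon^{\min(s,1-s)}$ whenever $M(s)>0$.*

*Proof.* In Lemma 1, take $x$ to be the largest multiple of $(1,e^y)$ below $(p,1-p)$. Then $x'$ lies on an axis, so $R_Q(x')=0$. Together with (1), this gives
$$R_Q[y]\le C\min\big(\beta(y),\ \varepsilon(1+e^y)\big).\tag{6}$$

For each $s\in[a,b]$, some coset has a positive integral in Definition 2, and it remains positive near $s$. By compactness, there are finitely many cosets $H_i$ and a Lipschitz partition of unity $(w_i)$ on $[a,b]$ such that
$$\sum_iw_i(s)\int_{H_i}k(t)e^{-st}dt\ge c\qquad(a\le s\le b).$$

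Put $L=\log(1/\varepsilon)$, and let $g$ be the rounding of $\max\big(ay-(1-a)L,\ by-bL\big)$. Let $\nu$ be the sum over $i$ of the measures $w_i(g'(y))e^{-g(y)}dy$ on $H_i$. For $z\in H$,
$$\int k(y-z)\,\nu(dy)=e^{-g(z)}\sum_i\int_{H_i}k(t)\,w_i(g'(z+t))\,e^{g(z)-g(z+t)}dt\ \ge\ (c-C\delta)\,e^{-g(z)} .$$
The inequality uses Lemma 3 and the bound $|w_i(g'(z+t))-w_i(g'(z))|\le C\delta|t|$. Fix $\delta$ so small that $c-C\delta>0$.

The log-likelihood ratio of the shadow lies in $H$. Taking expectations and using (6), we get
$$\mathbb E_1e^{-g(z)}\le C\sum_i\int_{H_i}\min\big(\beta(y),\varepsilon(1+e^y)\big)e^{-g(y)}dy .$$
Cut the line at $-L$, $0$ and $L$. On the four pieces, from left to right, the integrand is at most a constant times
$$e^{(1-a)(y+L)},\qquad e^{-a(y+L)},\qquad e^{(1-b)(y-L)},\qquad e^{-b(y-L)} .$$
Each has a bounded integral over its piece. The last claim of the lemma is the case $a=b=s$. ∎

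*Proof that no trial beats the rate in Theorem 2.* Suppose the loss is at most $\varepsilon=e^{-L}\le 1$. In each case, $\lambda_{a,b}$ denotes the affine function of the theorem with $a,b$ in place of $s_-,s_+$.

*Case (A).* There is nothing to prove if $(s_-,s_+)=(0,1)$. Otherwise take $a$ slightly below $s_-$, or $a=0$ if $s_-=0$. Take $b$ slightly above $s_+$, or $b=1$ if $s_+=1$.

By Lemma 5, or by $Z_0=Z_1=1$, the shadow has $Z_a\le C\varepsilon^a$ and $Z_b\le C\varepsilon^{1-b}$. Hölder's inequality gives $Z_s\le C\varepsilon^{\lambda_{a,b}(s)}$ on $[a,b]$. Induction on the tree gives $Z_s\ge e^{-N\Lambda(s)}$. Hence
$$L\le N\Lambda(s)/\lambda_{a,b}(s)+O(1)$$
for each $s\in(s_-,s_+)$. Let $N\to\infty$, and then let $(a,b)\to(s_-,s_+)$.

*Case (B).* Take $s_-<a<b<s_+$, and put $F=\max_{[a,b]}\Lambda/\lambda_{a,b}$. Apply Lemma 5, and Lemma 4(2) with $\gamma=F\lambda_{a,b}$. If $L\ge FN$, they give
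$$\exp\big((L-FN)\min(1-a,b)-O(\sqrt N)\big)\le C .$$
So $L\le FN+O(\sqrt N)$. Again let $N\to\infty$, and then let $(a,b)\to(s_-,s_+)$. ∎

### 4.4 Stopping rules that deter the sender

For small $\eta>0$, define
$$k_\eta(t)=\sup\{k(t')+\eta\beta(t'):\ t'\in t+H,\ |t'-t|\le\eta\}.$$
This includes the margin required by Lemma 2, and it allows for imprecise stopping. Note that $|k_\eta|\le C\beta$ and $k_{2\eta}\ge k_\eta+\frac\eta2\beta$.

**Lemma 6.** *Let $0\le a\le b\le1$ with $a<1$ and $b>0$, and suppose $M<0$ on $[a,b]\cap(0,1)$. Put $\chi(t)=\min(e^{at},e^{bt})$. For all small $\eta$ there is a function $f$ on $H$ with $0\le f\le C\chi$ and*
$$\int_Hf(z)\,k_\eta(y-z)\,dz\le-\chi(y)\qquad\text{for all }y\in\mathbb R .$$
*If $a=0$, then $f$ vanishes for large $z$. If $b=1$, then $f$ vanishes for very negative $z$.*

*Proof.* Let $a'=a$ if $a>0$, and $a'=-1$ otherwise. Let $b'=b$ if $b<1$, and $b'=2$ otherwise. Obtain $j$ from $k_{2\eta}$ by setting it to zero on $t>1/\eta$ if $a=0$, and on $t<-1/\eta$ if $b=1$. In these cases $\alpha_1<0$ and $\alpha_2<0$, respectively. So for small $\eta$ we have $j\ge k_{2\eta}$, and $j$ decreases as $\eta\downarrow0$.

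The function $s\mapsto\sup_y\int_{y+H}j(t)e^{-st}dt$ is continuous on $[a',b']$. As $\eta\downarrow0$, it decreases to $M(s)$ if $0<s<1$. For other $s$ it decreases to $-\infty$, because the negative tail has a divergent integral. By compactness, it is at most $-c$ on all of $[a',b']$ once $\eta$ is small.

Let $g$ be the rounding of $\min(a'z,b'z)$. For small $\delta$, Lemma 3 gives $\int_He^{g(z)}j(y-z)\,dz\le0$ for all $y$. Therefore
$$\int_He^{g(z)}k_\eta(y-z)\,dz\le-\frac\eta2\int_He^{g(z)}\beta(y-z)\,dz\le-c\,\chi(y).$$
For the last step, keep only the $z$ near $0$ when $a=0$ and $y\ge0$, or when $b=1$ and $y\le0$. Otherwise keep only the $z$ near $y$.

If $a=0$, delete the part of $e^g$ on $z>A$. If $b=1$, delete the part on $z<-A$. Since $\beta(y-z)\le\max(1,e^{-z})\beta(y)$, these deletions change the integral by at most $Ce^{-A}\beta(y)\le Ce^{-A}\chi(y)$. Choose $A$ large and rescale. ∎

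We next show that such a density can be produced in public. Partition $H$ into *cells*. These are intervals of length $\eta$ if $H=\mathbb R$, and single points otherwise.

**Lemma 7.** *There are constants $K$ and $c$, depending only on the library and $\eta$, with the following property. Let $T$ be a sequential test, and let $y\in H$ satisfy $B_T[y]\le\beta(y)/2$. Then $T$ can be interrupted by at most $K$ extra tests so that, with probability at least $c\beta(y)$ in state $\theta_1$, it stops with its log-likelihood ratio in the cell of $y$. If it does not stop in this way, $T$ is completed.*

*Proof.* Let $D$ bound the size of the increments of the log-likelihood ratio.

If $y\ge0$, then $T_1(z\le y)\le B_T[y]\le1/2$. So in state $\theta_1$, the running ratio reaches $[y,y+D]$ with probability at least $1/2$.

If $y<0$, then $e^yT_2(z\ge y)\le B_T[y]\le e^y/2$. So in state $\theta_2$, the running ratio reaches $[y-D,y]$ with probability at least $1/2$. In state $\theta_1$ this event has probability at least $e^{y-D}/2$.

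The finite sums of increments form a semigroup with elements of both signs. Its closure is therefore a group, and so it equals $H$. Hence a fixed finite collection of outcome sequences suffices to move from any point of $H$ within $D$ of $y$ into the cell of $y$.

When the ratio first reaches the interval above, run the tests of a suitable sequence. Stop if they show the prescribed outcomes, which has probability bounded below. Otherwise resume $T$, whose choices depend only on its own outcomes. ∎

### 4.5 Construction of the optimal trial

*Proof that the rate in Theorem 2 is achieved.* Let $F>0$ be smaller than the claimed value of $\mathcal E$. Put $L=FN$ and $\varepsilon=e^{-L}$. Let $n=N-K-m$, where $m$ is a constant chosen at the end. We take $\eta<\min(|\alpha_1|,|\alpha_2|)$, small enough for the uses of Lemma 6 below.

We first find a sequential test $T$ using $n$ tests, a measure $\mu$ on $H\cap[-L,L]$, a function $\Psi\ge0$, and a fixed set $S$ of at most two exponents. For large $N$ and all $y$, they will satisfy the following, with $C$ independent of $N$ and $m$.

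- **(i)** $\int k_\eta(y-z)\,\mu(dz)\le-\Psi(y)+C\varepsilon(1+e^y)$.
- **(ii)** $\int\beta(z)^{-1}\mu(dz)\le C$, and $B_T[z]\le\beta(z)/2$ on the support of $\mu$.
- **(iii)** $\min_{s\in S}e^{sy}Z_s(T)\le\Psi(y)$.

In both cases $\mu$ is obtained by restricting a density to $[-L,L]$. On $z<-L$, each term of that density is at most $C\varepsilon^{1-s}e^{sz}$ for some fixed $s>0$. On $z>L$, each term is at most $C\varepsilon^{s}e^{sz}$ for some fixed $s<1$. Since $|k_\eta|\le C\beta$, the restriction changes the integral in (i) by at most $C\varepsilon(1+e^y)$. This is the only source of the last term in (i).

*Case (A).* Take $a$ slightly above $s_-$, or $a=0$ if $s_-=0$. Take $b$ slightly below $s_+$, or $b=1$ if $s_+=1$. We can do this so that $a<1/2<b$, and $\Lambda\ge F'\lambda_{a,b}$ on $[a,b]$ for some $F'>F$. This follows from continuity if both endpoints are interior. If exactly one is interior, $\lambda_{a,b}$ is a multiple of $\lambda$ by a factor close to $1$. If neither is, $\lambda_{a,b}=0$.

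Put $S=\{a,b\}$, and define
$$\Psi_a(y)=\varepsilon^ae^{ay},\qquad\Psi_b(y)=\varepsilon^{1-b}e^{by},\qquad\Psi=\min(\Psi_a,\Psi_b).$$
Then $\Psi(y)=\Psi(z_0)\chi(y-z_0)$, where $z_0=(1-a-b)L/(b-a)$. Shift the function of Lemma 6 by a point of $H$ nearest to $z_0$, multiply it by $C\Psi(z_0)$, and restrict it to $[-L,L]$. The resulting measure $\mu$ satisfies (i) and has density at most $C\Psi$.

Suppose first that $(a,b)=(0,1)$. Then $\Psi=\beta$, and $\mu$ has a fixed bounded support. For large $N$ nothing is removed by the restriction, so (i) holds without its last term. Let $T$ repeat a single test. Then (ii) follows from (2) with $s=1/2$, and (iii) follows from $Z_0=Z_1=1$.

Otherwise take $T$ from Lemma 4(1) with $\gamma=F'\lambda_{a,b}$. For $s\in S\cap(0,1)$ we have
$$B_T[y]\le e^{sy}Z_s(T)\le o(1)\,\Psi_s(y).$$
Together with $Z_0=Z_1=1$, this gives (iii). For (ii), we use the following identities on the support of $\mu$.

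| Part of the support | Ratio | Range |
|---|---|---|
| $z\ge0$, if $a>0$ | $\Psi_a/\beta=e^{a(z-L)}$ | $z\le L$ |
| $z\ge0$, if $a=0$ | $\Psi_b/\beta=e^{b(z-z_0)}$ | $z\le z_0+C$ |
| $z\le0$, if $b<1$ | $\Psi_b/\beta=e^{-(1-b)(z+L)}$ | $z\ge-L$ |
| $z\le0$, if $b=1$ | $\Psi_a/\beta=e^{-(1-a)(z-z_0)}$ | $z\ge z_0-C$ |

Each ratio is bounded and has a bounded integral on its range. Each uses an index in $(0,1)$. Both parts of (ii) follow.

*Case (B).* Take $a$ slightly below $s_-$, or $a=0$ if $s_-=0$. Take $b$ slightly above $s_+$, or $b=1$ if $s_+=1$. Then $a<1/2<b$, and $M<0$ at whichever of $a,b$ lie in $(0,1)$. We can arrange that $\Lambda(s_0)>F\lambda_{a,b}(s_0)$ for some $s_0\in(a,b)$.

Let $S=\{s_0\}$, and let $T$ repeat a test that attains $\Lambda(s_0)$. Put
$$\Psi_a(y)=\varepsilon^{1-a}e^{ay},\qquad\Psi_b(y)=\varepsilon^be^{by},\qquad\Psi=\Psi_a+\Psi_b .$$
The function $\varepsilon^{\lambda_{a,b}(s_0)}e^{s_0y}$ is a weighted geometric mean of $\Psi_a$ and $\Psi_b$. Hence $B_T[y]\le e^{s_0y}Z_{s_0}(T)\le o(1)\Psi(y)$, which gives (iii).

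Apply Lemma 6 to the one-point intervals $\{a\}$ and $\{b\}$, obtaining $f_a$ and $f_b$. Let $\mu$ have density $\varepsilon^{1-a}f_a+\varepsilon^bf_b$ on $[-L,L]$. If $a=0$ or $b=1$, omit the corresponding term. The corresponding part of $\Psi$ is then $\varepsilon$ or $\varepsilon e^y$, so (i) still holds.

For $s\in\{a,b\}$, the ratio $\Psi_s(z)/\beta(z)$ is at most $e^{s(z-L)}$ on $[0,L]$, and at most $e^{-(1-s)(z+L)}$ on $[-L,0]$. This gives both parts of (ii).

*Assembling the trial.* For each cell $I$ with $\mu(I)>0$, apply Lemma 7 at a point of the support of $\mu$ in $I$. Let $\pi_I$ be the resulting probability of stopping in state $\theta_1$. By (ii), there is a constant $\xi>0$ such that the numbers $\xi\mu(I)/\pi_I$ sum to at most $1$. Define a sequential test $Q$ as follows.

1. Using public coins, choose cell $I$ with probability $\xi\mu(I)/\pi_I$. With the remaining probability, choose no cell.
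2. Run $T$, interrupted as in Lemma 7 if a cell was chosen.
3. If the run did not stop in the chosen cell, finish with $m$ repetitions of one fixed library test.

This uses at most $N$ library tests.

We now bound $R_Q[y]+\eta B_Q[y]$. In state $\theta_1$, the runs stopped in cell $I$ have probability $\xi\mu(I)$. By the definition of $k_\eta$ and by (i), the stopped runs together contribute at most
$$-\xi\Psi(y)+C\varepsilon(1+e^y).\tag{7}$$

For the other runs, let $W_m$ be the log-likelihood ratio of step 3, and let $k^+=\max(k+\eta\beta,0)$. We claim that there are numbers $\delta_m\to0$ with
$$\mathbb E_1k^+(t-W_m)\le\delta_me^{st}\qquad(t\in\mathbb R,\ s\in S).\tag{8}$$

For $0<s<1$, this follows from $k^+(t)\le Ce^{st}$ and $\mathbb E_1e^{-sW_m}\to0$.

For the endpoints, note that $W_m$ is an affine image of a binomial variable. Its atoms are equally spaced and have size $O(m^{-1/2})$. So $\mathbb E_ie^{-|t-W_m|}=O(m^{-1/2})$ uniformly in $t$, in both states. If $0\in S$, then $\alpha_1<-\eta$, so $k^+(t)\le Ce^{-|t|}$ and (8) follows. If $1\in S$, then $\alpha_2<-\eta$, so $k^+(t)\le Ce^{t-|t|}$. A change of measure then bounds the left side of (8) by $Ce^t\,\mathbb E_2e^{-|t-W_m|}$. This proves the claim.

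A failed interruption shifts the log-likelihood ratio by at most $KD$, and it does not affect the law of the outcomes of $T$. By (8) and (iii), the runs that reach step 3 therefore contribute at most
$$C\delta_m\min_{s\in S}e^{sy}Z_s(T)\le C\delta_m\Psi(y).$$

Choose $m$ with $C\delta_m\le\xi$, and add (7). We obtain
$$R_Q[y]+\eta B_Q[y]\le C\varepsilon(1+e^y)\qquad\text{for all }y .$$
By homogeneity and Lemma 2, every best response in $[Q]$ has loss at most $Ce^{-FN}$. If $M<0$ on all of $(0,1)$, the right side can be replaced by $0$, and the loss is zero. ∎

### 4.6 Comparison with classical testing and classical Bayesian persuasion

Without designed nodes, the best exponent is Chernoff's, $\mathcal E_0=\max_{0\le s\le1}\Lambda(s)$ [5,10]. This also follows from (2) and Lemma 4(2), with $[a,b]=[0,1]$ and constant $\gamma$.

**Corollary 1.** *In a non-degenerate game, $\mathcal E\ge\mathcal E_0$, with equality if and only if $M>0$ on all of $(0,1)$. Some $N$-trial has zero loss if and only if $M<0$ on all of $(0,1)$.*

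*Proof.* Each $\Lambda_e$ is concave and vanishes at $0$ and $1$. So $\Lambda(s)/s$ is nonincreasing and $\Lambda(s)/(1-s)$ is nondecreasing. Let $s^*\in(0,1)$ maximize $\Lambda$.

In case (A), $\lambda(s)\le\min(s,1-s)$ on $[s_-,s_+]$. Hence
$$\mathcal E\ge2\Lambda(1/2)\ge\mathcal E_0/\max(s^*,1-s^*)>\mathcal E_0 .$$

In case (B), if $(s_-,s_+)=(0,1)$, then $\lambda=1$ and $\mathcal E=\mathcal E_0$. Otherwise, evaluate $\Lambda/\lambda$ at the point of $[s_-,s_+]$ nearest to $s^*$. If that point is $s^*$, then $\lambda(s^*)<1$. If it is not, the ratio is at least $\mathcal E_0/\max(s^*,1-s^*)$. Either way, $\mathcal E>\mathcal E_0$.

For the second claim, zero loss at some $N$ forces $\mathcal E=\infty$. By Theorem 2 this happens only when $M<0$ throughout, and in that case the theorem gives zero loss. ∎

Zero loss is possible even when classical persuasion conveys nothing. Let both players get $1$ when the action matches the state and $0$ when it mismatches. Add a safe action worth $0.55$ to the receiver and $1.2$ to the sender. At $p=1/2$, an unconstrained sender does best by staying silent. For a non-lattice library, however, $k=-\beta$ outside $|t|\le\log(11/9)$, and $M(s)\le-\frac1{s(1-s)}+1<0$. So finitely many noisy tests lead her to disclose the state.

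**Corollary 2.** *Every approval game is non-degenerate for every library. Put*
$$\sigma=\tau\quad\text{if }H=\mathbb R,\qquad\qquad\sigma=-\frac1h\log\big(1-\tau+\tau e^{-h}\big)<\tau\quad\text{if }H=h\mathbb Z .$$
*Then*
$$\mathcal E=\max_eD_\sigma(e_2\|e_1)\quad\text{if }\sigma\ge\tfrac12,\qquad\qquad\mathcal E=\max_{\sigma\le s\le1}\frac{(1-\sigma)\Lambda(s)}{1-2\sigma+\sigma s}\quad\text{if }\sigma<\tfrac12 .$$

*Proof.* Here $k(t)=e^t$ for $t\le t_0:=\log(\bar\tau/\tau)$, and $k(t)=-1$ for $t>t_0$. If $H=\mathbb R$, then
$$M(s)=e^{-st_0}\Big(\frac{\bar\tau}{\tau(1-s)}-\frac1s\Big),$$
which has the sign of $s-\tau$.

If $H=h\mathbb Z$, let $t_1$ be the largest point of a coset that is at most $t_0$. The sum over that coset is
$$e^{-st_1}\Big(\frac{e^{t_1}}{1-e^{-(1-s)h}}-\frac1{e^{sh}-1}\Big).$$
The bracket is largest at $t_1=t_0$, where it has the sign of $e^{sh}(\bar\tau+\tau e^{-h})-1$.

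In both cases $M(s)$ has the sign of $s-\sigma$. If $\sigma>1/2$, apply case (A) on $(0,\sigma)$. If $\sigma\le1/2$, apply case (B) on $(\sigma,1)$. For $\sigma\ge1/2$, the function $\lambda$ is proportional to $s$. Since $\Lambda(s)/s$ is nonincreasing, the optimum is then at $s=\sigma$. ∎

Consider the game of [18], where $\tau=1/2$, with a non-lattice library of symmetric tests $(q,1-q)$. Then $\mathcal E=2\mathcal E_0$. To first order, a sender who wants only approval is worth as much to the receiver as doubling his number of tests.

The two tests in the numerical example of [18] show the effect of the lattice.

| Library | Without the sender | With the sender |
|---|---|---|
| $(0.8,0.2)$ | $0.223$ | $0.309$ |
| $(0.8,0.2)$ and $(0.7,0.3)$ | $0.223$ | $0.446$ |

The second test is a garbling of the first, so a receiver acting alone has no use for it. Against a persuader, it lets him move his posterior off the lattice. Any rate below $\mathcal E\approx0.446$ can then be reached while using the weaker test only a bounded number of times on each path.
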